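\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\jj}{\mathrm j}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{An Elementary Proof of the Saddle-Point Theorem for Symmetric Gaussian Sensor Networks with Coordinated Transmitters and Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is observed by statistically identical noisy sensors that share a Gaussian multiple access channel, and some of the sensors are jammers. Akyol, Rose, Ba\c{s}ar and Langbort showed that, if each side has its own secret common randomness, then uncoded transmission with random signs and identical Gaussian jamming form a saddle point for the mean squared error. Their proof invokes Gastpar's theorem on uncoded transmission, and through it rate-distortion theory and Witsenhausen's lemma. We give a short, self-contained proof for every block length. It uses no information measure and no maximal correlation, only second moments and one Gaussian integral applied twice. The case of equality shows that the optimal transmission strategy is unique up to a zero-mean random orthogonal matrix, which reduces to random signs for symbol-by-symbol codes. The optimal jamming signal is unique in law when there are at least two jammers. For a single jammer, we prove this among strategies that treat two or more equal segments of the block independently. Two examples show that the companion theorems for absent and partial coordination do not hold as stated.
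\end{abstract}

\section{Introduction}

The estimator of a cyber-physical system often hears its sensors only through the sum of their transmissions. It cannot then discard a captured sensor, and the design problem becomes a zero-sum game. The honest sensors and the receiver try to reduce the estimation error, and the captured sensors try to increase it.

Akyol, Rose, Ba\c{s}ar and Langbort \cite{source}, continuing \cite{isit}, studied this game for Gaussian sources and channels. Their basic result \cite[Theorem 1]{source} concerns a symmetric network in which each side can \emph{coordinate}, that is, share randomness hidden from the other side. It states that the following strategies form an essentially unique saddle point. The transmitters scale their observations and multiply them by a common random sign, the receiver is linear, and the adversaries all send the same Gaussian noise.

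One of the two saddle-point inequalities is a second-moment calculation, with the random sign playing the role it has in the work of Ba\c{s}ar \cite{basar} and Ba\c{s}ar and Wu \cite{basarwu}. The difficulty lies in the other, which says that no block code beats uncoded transmission in Gaussian noise. For this, \cite{source} cites Gastpar \cite{gastpar}. His converse joins the remote rate-distortion function to a single-letter bound on the mutual information across the channel. It controls the received power by the maximal correlation of a Gaussian pair and Witsenhausen's tensorization lemma \cite{wits}. Tian, Chen, Diggavi and Shamai \cite{tian} later recovered Gastpar's theorem from more general information-theoretic outer bounds.

In this paper, we prove the saddle-point theorem without any of these results. The argument has three steps. First, a code that does as well as uncoded transmission must spend a definite amount of power on fluctuations around its conditional mean given the source. Second, these fluctuations are conditionally independent across sensors and do not add coherently, so the received power is at most that of uncoded transmission. Third, at that received power the error cannot be smaller. The first and third steps are the same inequality, which follows from a change of variables in a Gaussian integral. The second is the Cauchy--Schwarz inequality.

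Several of these ideas have precedents. Lapidoth and Wigger \cite{lw} and G\"uler, G\"und\"uz and Yener \cite[Corollary 5]{ggy} derived converses for two senders with correlated sources. They pair an unconditional rate bound with one that involves a variable making the sources independent, and this leads to the same division of power. We adapt that device to a remote source and any number of sensors. Our first step compares the receiver with a better informed linear estimator, in the spirit of the treatment of the CEO problem by Wang, Chen and Wu \cite{wcw}. The inequality that we use twice is Goblick's bound \cite{goblick} in product form, and our proof of it is the standard change-of-measure argument behind the information inequalities, carried out directly. The Gaussianity of the jammer comes from the characteristic-function test for linearity of an optimal estimator; see \cite{avr}.

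Section II sets up the game. Section III proves the theorem, makes its uniqueness assertion precise, and examines the two other symmetric settings of \cite{source}. Section IV concludes. The appendices contain the Gaussian inequality and the uniqueness argument for a single adversary.

\section{Preliminaries}

\subsection{Notation}
Signals are random vectors in $\mathbb R^N$, where $N\ge1$ is the block length, and $V(i)$ is the $i$th coordinate of $V$. We write $|\cdot|$ for the Euclidean norm, and
\[
\langle V,V'\rangle=\tfrac1N\,\E\{V\cdot V'\},\qquad \|V\|^2=\langle V,V\rangle .
\]
The identity matrix is $I$, and $\jj=\sqrt{-1}$. All mappings are Borel measurable and are identified if they agree almost everywhere. Sums over $m$ run over the transmitters $1,\dots,M$, and sums over $k$ run over the adversaries $M+1,\dots,M+K$.

\subsection{Problem Formulation}
Fix integers $M,K\ge1$ and reals $\alpha,\beta,P>0$. The source $S$, the sensing noises $W_1,\dots,W_{M+K}$ and the channel noise $Z$ are $\cN(0,I)$. The coordination variables $\Gamma$ and $\Theta$ are uniform on $[0,1]$, so each can generate any random sequence. All of these variables are independent. Sensor $\ell$ observes $U_\ell=\beta S+W_\ell$. The channel inputs, the channel output and the estimate are
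\[
X_m=g_m(U_m,\Gamma),\qquad X_k=g_k(U_k,\Theta),\qquad
Y=Z+\alpha\sum_{\ell=1}^{M+K}X_\ell,\qquad \hat S=h(Y,\Gamma),
\]
subject to $\|X_\ell\|^2\le P$ for every $\ell$.

{\bf Game model:} Player 1 chooses $\pi_1=(\{g_m\},h)$ to minimize $J(\pi_1,\pi_2)=\|S-\hat S\|^2$, and Player 2 chooses $\pi_2=\{g_k\}$ to maximize it. A pair $(\pi_1^*,\pi_2^*)$ is a saddle point if
\begin{equation}\label{saddle}
J(\pi_1^*,\pi_2)\le J(\pi_1^*,\pi_2^*)\le J(\pi_1,\pi_2^*)\qquad\text{for all }\pi_1,\pi_2 .
\end{equation}
We call a strategy \emph{segmented} if it cuts the block into at least two segments of equal length and acts on each separately, with independent randomness. Examples are a code of any fixed length used repeatedly and, for $N\ge2$, a \emph{memoryless} strategy, whose segments have length one.

We have corrected three misprints of \cite{source}. Its power constraint lacks the factor $1/N$. Its cost and receiver contain $K^2P$ in place of the received jamming power $\alpha^2K^2P$. Finally, its model reads $U_\ell=S+\beta W_\ell$, while its formulas use $U_\ell=\beta S+W_\ell$. The former model reduces to ours on rescaling $U_\ell$ and replacing $\beta$ by $1/\beta$.

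\section{The Symmetric Scenario}

Define the constants
\[
c=\sqrt{\frac{P}{1+\beta^2}},\quad a=M\alpha\beta c,\quad q=M\alpha^2c^2,\quad Q=a^2+q,\quad
\sigma^2=1+\alpha^2K^2P,\quad \kappa=\frac{a}{Q+\sigma^2}.
\]
The uncoded signal $H=\alpha c\sum_m U_m$ has power $Q$. It equals $aS$ plus independent noise of power $q$. For arbitrary strategies we write
\[
Y=X+B,\qquad X=\alpha\sum_m X_m,\qquad B=Z+\alpha\sum_k X_k .
\]

\subsection{Problem Setting I}
This is the game of Section II, in which both sides coordinate fully.

\begin{theorem}\label{main}
The following hold for every $N\ge1$.
\begin{enumerate}
\item[(a)] Let the $\gamma(i)$ be independent fair signs generated from $\Gamma$, and let $\theta\sim\cN(0,PI)$ be generated from $\Theta$. Then
\[
X_m(i)=\gamma(i)\,c\,U_m(i),\qquad \hat S(i)=\kappa\,\gamma(i)\,Y(i),\qquad X_k=\theta
\]
is a saddle point. Its cost is
\[
J^*=\frac{q+\sigma^2}{Q+\sigma^2}
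=\frac{M\alpha^2c^2+\alpha^2K^2P+1}{M^2\alpha^2\beta^2c^2+M\alpha^2c^2+\alpha^2K^2P+1}.
\]
\item[(b)] The saddle-point strategies of Player 1 are exactly
\begin{equation}\label{rot}
X_m=c\,OU_m,\qquad \hat S=\kappa\,O\tp Y,
\end{equation}
where $O=O(\Gamma)$ is an orthogonal matrix with $\E\{O\}=0$.
\item[(c)] Take any saddle-point strategy of Player 2, assumed segmented if $K=1$. Then all adversaries send the same $\cN(0,PI)$ vector, independent of the source and of all observations.
\end{enumerate}
In particular, for $N\ge2$ every saddle point in memoryless strategies has the form given in (a).
\end{theorem}

\begin{IEEEproof}
Our one tool is Lemma \ref{lem}, proved in Appendix A. It says that if a white Gaussian vector $A$ is encoded in any way and received in independent white Gaussian noise $B$, with independent side information at both ends, then
\begin{equation}\label{tool}
\|\text{estimation error}\|\cdot\|\text{received signal}\|\ \ge\ \|A\|\cdot\|B\| .
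\end{equation}

\emph{RHS of (\ref{saddle}):} Let $X_k=\theta$, so that $B\sim\cN(0,\sigma^2I)$ is independent of $(S,W_1,\dots,W_M,\Gamma)$. We take any strategy of Player 1 with cost $J\le J^*$ and show that $J=J^*$. Put
\[
D=\frac qQ=\frac1{1+M\beta^2},\qquad T=\beta D\sum_m U_m,\qquad G=-\beta D\sum_m W_m,\qquad
R=\big(\Gamma,\{W_m-W_1\}_{m\le M}\big).
\]
Then $S,G,R,B$ are independent, each $U_m$ is a function of $(T,R)$, and
\[
S-T=DS+G,\qquad \|G\|^2=D(1-D),\qquad \|S-T\|^2=D,\qquad \|T\|^2=1-D .
\]
The Gaussian vector $S-T$ is uncorrelated with each $U_m$. It is therefore independent of $(U_1,\dots,U_M,\Gamma,B)$ and orthogonal to $T-\hat S$. Hence
\begin{equation}\label{excess}
\|T-\hat S\|^2=J-D\le d,\qquad\text{where}\quad d=J^*-D=\frac{(1-D)\sigma^2}{Q+\sigma^2}.
\end{equation}
Let $\bar X_m=\E\{X_m\mid S,\Gamma\}$, $\bar X=\alpha\sum_m\bar X_m$ and $v=\|X-\bar X\|^2$.

\emph{Step 1: $v\ge q$.} An observer with side information $(S,R)$ who receives $Y-\bar X=(X-\bar X)+B$ can compute $\hat S$. Let it estimate $G$ by $\hat G=(D/J^*)(S-\hat S)-DS$. Since $J^*=D+d$,
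\[
G-\hat G=\frac{d\,(S-T)-D\,(T-\hat S)}{J^*},\qquad
\|G-\hat G\|^2\le\frac{d^2D+D^2d}{(J^*)^2}=\frac{Dd}{J^*}=\frac{\|G\|^2\sigma^2}{q+\sigma^2}.
\]
By (\ref{tool}) with $A=G$, we have $\|G-\hat G\|^2(v+\sigma^2)\ge\|G\|^2\sigma^2$. Thus $v\ge q$.

\emph{Step 2: $\|X\|^2\le Q$.} Given $(S,\Gamma)$, the $X_m$ are independent, so $v=\alpha^2\sum_m(\|X_m\|^2-\|\bar X_m\|^2)$. By the Cauchy--Schwarz inequality, $\|\bar X\|^2\le M\alpha^2\sum_m\|\bar X_m\|^2\le M(M\alpha^2P-v)$. Therefore
\[
\|X\|^2=\|\bar X\|^2+v\le M^2\alpha^2P-(M-1)v\le M^2\alpha^2P-(M-1)q=Q .
\]

\emph{Step 3: $J=J^*$.} Apply (\ref{tool}) with $A=T$ and side information $R$. Together with (\ref{excess}) and Step 2, this gives
\begin{equation}\label{tight}
(1-D)\sigma^2\le\|T-\hat S\|^2\,\|Y\|^2\le d\,(Q+\sigma^2)=(1-D)\sigma^2 .
\end{equation}
So $\|T-\hat S\|^2=d$ and $\|Y\|^2=Q+\sigma^2$. In particular, $J=J^*$.

\emph{LHS of (\ref{saddle}):} Let Player 1 use (\ref{rot}) with any orthogonal $O=O(\Gamma)$, and put $\bar O=\E\{O\}$. Whatever the adversaries do, $O$ is independent of $(S,H,B)$ and $S-\hat S=(S-\kappa H)-\kappa O\tp B$. Expanding the square and using $1-\kappa a=J^*$, we get
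\begin{equation}\label{cost}
J=J^*+\kappa^2\big(\|B\|^2-\sigma^2\big)-2\kappa\,\big\langle\bar O(S-\kappa H),B\big\rangle .
\end{equation}
Also, $\|B\|^2=1+\alpha^2\|\sum_kX_k\|^2\le\sigma^2$, with equality exactly when the $X_k$ coincide and have power $P$. So if $\bar O=0$, then $J\le J^*$, with equality for $X_k=\theta$. Taking $O=\operatorname{diag}(\gamma(1),\dots,\gamma(N))$ completes the proof of (a). We have also shown that every strategy in (b) belongs to a saddle point.

\emph{Uniqueness for Player 1:} Let $(\pi_1,\pi_2)$ be any saddle point, and let $(\pi_1^*,\pi_2^*)$ be the one in (a). Then
\[
J^*\le J(\pi_1,\pi_2^*)\le J(\pi_1,\pi_2)\le J(\pi_1^*,\pi_2)\le J^* .
\]
Hence $\pi_1$ keeps the cost at most $J^*$, and $\pi_2$ keeps it at least $J^*$, against every opponent. The observations have a positive joint density, so Fubini's theorem gives
\begin{equation}\label{sep}
\textstyle\sum_\ell\psi_\ell(U_\ell)=0\ \text{ a.s.}\quad\Longrightarrow\quad\text{each $\psi_\ell$ is a.e.\ constant.}
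\end{equation}

Against $\pi_2^*$, the strategy $\pi_1$ satisfies (\ref{tight}). The equality case of Lemma \ref{lem} applies with $\tau^2=1-D=a^2/Q$ and $\lambda=Q/a$, for which $\lambda T=H$. It gives an orthogonal $O=O(R)$ with $X=OH$ and $h(y,\Gamma)=\kappa O\tp y$. The second identity shows that $O$ is a function of $\Gamma$ alone. The first reads $\sum_m(X_m-cOU_m)=0$, so (\ref{sep}), applied for fixed $\Gamma$, gives $X_m=cOU_m+b_m(\Gamma)$. Since $\|X_m\|^2=P+\|b_m\|^2$, we have $b_m=0$. This is (\ref{rot}).

The matrix $\bar O$ is a contraction, so the attack $X_k=-\delta c\,\bar OU_k+\sqrt{1-\delta^2}\,\theta$ is admissible for $0<\delta<1$. The cross-covariance of $U_k$ and $S-\kappa H$ is $\beta J^*I$. Thus (\ref{cost}) yields
\[
0\ge J-J^*\ge2\delta\,\kappa\alpha\beta cKJ^*\,\|\bar OS\|^2-\delta^2\kappa^2\alpha^2K^2P .
\]
Dividing by $\delta$ and letting $\delta\to0$ gives $\bar O=0$. This proves (b).

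\emph{Uniqueness for Player 2:} Against $\pi_2$, use (\ref{rot}) with a fixed orthogonal matrix $O$, and then with $-O$. Both costs are at least $J^*$, and by (\ref{cost}) their average is $J^*+\kappa^2(\|B\|^2-\sigma^2)\le J^*$. So $\|B\|=\sigma$, the $X_k$ coincide, and both costs equal $J^*$. No receiver can do better, so $\kappa O\tp Y=\E\{S\mid Y\}$. Consequently
\begin{equation}\label{orth}
\E\big\{\big(O(S-\kappa H)-\kappa B\big)\,e^{\jj t\cdot(OH+B)}\big\}=0
\qquad\text{for all orthogonal $O$ and all $t\in\mathbb R^N$.}
\end{equation}

The common jamming signal is independent of the source and the observations. For $K\ge2$, this follows by applying (\ref{sep}), for fixed $\Theta$, to $X_{M+1}-X_{M+2}=0$. For $K=1$ and a segmented strategy, it is deduced from (\ref{orth}) in Appendix B.

Finally, let $\varphi(t)=\E\{e^{\jj t\cdot B}\}$. Since $a-\kappa Q=\kappa\sigma^2$, we have
\[
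\E\{(S-\kappa H)e^{\jj t\cdot H}\}=\jj\kappa\sigma^2t\,e^{-Q|t|^2/2},\qquad
\E\{Be^{\jj t\cdot B}\}=-\jj\nabla\varphi(t).
\]
With $O=I$, equation (\ref{orth}) becomes $\nabla\varphi=-\sigma^2t\,\varphi$. Hence $\varphi(t)=e^{-\sigma^2|t|^2/2}$. Dividing by the characteristic function of $Z$ shows that $X_k\sim\cN(0,PI)$, which proves (c).

For memoryless strategies, the matrix $O$ in (b) is diagonal, with independent entries $\pm1$ of mean zero. This gives the last assertion.
\end{IEEEproof}

\begin{cor}[Gastpar \cite{gastpar}]
In the symmetric network without adversaries, uncoded transmission minimizes the mean squared error at every block length.
\end{cor}
\begin{IEEEproof}
Steps 1--3 remain valid for $K=0$ and $B=Z$. By (\ref{cost}), the choice $O=I$ attains $J^*$.
\end{IEEEproof}

\begin{remark}
In \cite{source}, where $N\to\infty$, ``essentially unique'' means unique up to signs. Theorem \ref{main} confirms this for memoryless strategies. For general block codes it is not literally true: by (b), any fixed rotation multiplied by a fair sign is also optimal. Parts (b) and (c) give the correct statement, and they describe all saddle points when $K\ge2$. We make no uniqueness claim for a single adversary whose strategy is not segmented.
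\end{remark}

\subsection{Problem Setting II}
Here the transmitters use deterministic encoders, and the adversaries respond to them. For $K<M$, Theorem 2 of \cite{source} asserts that $X_m=cU_m$ and $X_k=-cU_k$ form the Stackelberg equilibrium. This is incompatible with Theorem \ref{main}.

Take $M=2$, $K=1$, $\alpha=1$, $\beta=4$ and $P=17$, so that $c=1$. The proposed strategies give $Y=4S+W_1+W_2-W_3+Z$, and the best receiver has error $1/5$. (The cost formula printed in \cite{source} gives $1/9$.) By sending Gaussian noise instead, the adversary forces an error of at least $J^*=5/21>1/5$ against every code and every receiver.

\subsection{Problem Setting III}
Here only fractions $\epsilon$ of the transmitters and $\eta$ of the adversaries coordinate. Theorem 3 of \cite{source} proposes that the other transmitters stay silent and the other adversaries send independent Gaussian noise. It asserts that this is a saddle point when $\epsilon$ exceeds a threshold, namely when the resulting cost is below the cost printed for Setting II.

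Take $M=3$, $K=2$, $\alpha=\beta=1$, $P=2$, $\epsilon=2/3$ and $\eta=1/2$. The proposed cost is $7/11$ and the printed cost for Setting II is $2/3$, so the condition holds. Against the proposed noise, however, all three transmitters can send $X_m=U_m$, which needs no coordination. This lowers the cost to $8/17$, so the right inequality of (\ref{saddle}) fails.

\section{Discussion and Conclusion}
We have proved the saddle-point theorem for the symmetric, fully coordinated network from one Gaussian integral and second-moment identities. The simplification comes from asking less of the power bound. Maximal correlation bounds the received variance for every code. A converse needs such a bound only for codes that match uncoded transmission, and for those it follows from the inequality that is needed anyway to bound the error. The whole block is treated at once, so no reduction to single letters arises, and the case of equality identifies the optimal codes.

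We have not determined the values of the games in Settings II and III, nor whether a single adversary has further optimal strategies that are not segmented. The asymmetric networks of \cite{source} are outside the scope of this paper.

\appendices
\section{A Gaussian Inequality}

\begin{lemma}\label{lem}
Let $A\sim\cN(0,\tau^2I)$, $B\sim\cN(0,\sigma^2I)$ and $R$ be independent, with $\tau,\sigma>0$. Let $Y=f(A,R)+B$ and $\hat A=h(Y,R)$ have finite second moments. Then
\[
\|A-\hat A\|\,\|Y\|\ge\tau\sigma .
\]
Suppose that equality holds and that $\|Y\|^2=\lambda^2\tau^2+\sigma^2$ with $\lambda>0$. Then, for almost every value $r$ of $R$, there is an orthogonal matrix $O$ such that $f(u,r)=\lambda Ou$ and $h(y,r)=\lambda\tau^2O\tp y/\|Y\|^2$ almost everywhere.
\end{lemma}

\begin{IEEEproof}
Let $w=\|Y\|^2$, take any positive $p\ge\|A-\hat A\|^2$, and set
\[
\Delta=\frac{|A-\hat A|^2}{p}+\frac{|Y|^2}{w}-\frac{|A|^2}{\tau^2}-\frac{|B|^2}{\sigma^2},
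\qquad\text{so that }\E\{\Delta\}\le0 .
\]
Fix $R=r$ and omit it from the notation. In $\E\{e^{-\Delta/2}\mid R=r\}$, the last two terms of $\Delta$ cancel the exponent of the density of $(A,B)$. Translating the noise variable by $f(u)$ leaves
\[
\frac1{(2\pi\tau\sigma)^N}\iint\exp\Big(-\frac{|u-h(y)|^2}{2p}-\frac{|y|^2}{2w}\Big)\,du\,dy
=\Big(\frac{pw}{\tau^2\sigma^2}\Big)^{N/2}.
\]
By Jensen's inequality, $\E\{e^{-\Delta/2}\}\ge1$. Hence $pw\ge\tau^2\sigma^2$, which proves the inequality.

In the case of equality, take $p=\|A-\hat A\|^2=\tau^2\sigma^2/w$. Jensen's inequality is then tight, so $\Delta=0$ almost surely. Given $R$, the pair $(A,Y)$ has a positive density. So, for almost every $r$,
\[
\frac{|u-h(y)|^2}{p}+\frac{|y|^2}{w}=\frac{|u|^2}{\tau^2}+\frac{|y-f(u)|^2}{\sigma^2}
\qquad\text{for a.e. }(u,y).
\]
Choose affinely independent points $y_0,\dots,y_N$ at which this holds for a.e.\ $u$. Subtraction shows that each $(y_i-y_0)\cdot f(u)$ is affine in $u$, so $f(u)=Fu+b$ a.e. For a.e.\ $y$, both sides are now polynomials in $u$, and we compare their terms. The quadratic terms give $F\tp F=\lambda^2I$. The linear terms give $h(y)=\tau^2F\tp(y-b)/w$. The constant terms then give $|y|=|y-b|$, so $b=0$.
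\end{IEEEproof}

\section{A Single Adversary}
This appendix is used only for Theorem \ref{main}(c) with $K=1$. Let the adversary use segments of length $n$, indexed by superscripts, and suppose that (\ref{orth}) holds. Fix an orthogonal $n\times n$ matrix $C$. For a signal $V$, put
\[
V_\omega=CV^{(1)}\cos\omega+V^{(2)}\sin\omega,\qquad V'_\omega=dV_\omega/d\omega .
\]
Apply (\ref{orth}) to the two orthogonal maps that replace $(V^{(1)},V^{(2)})$ by $(V_\omega,\pm V'_\omega)$, with $t$ supported on the first segment. Subtracting the second segments of the two identities gives
\[
\E\{(S'_\omega-\kappa H'_\omega)\,\Phi_\omega\}=0,\qquad \Phi_\omega=e^{\jj t\cdot(H_\omega+B^{(1)})},\quad t\in\mathbb R^n .
\]
Now $a(S-\kappa H)=J^*H-L$, where $L=\alpha c\sum_mW_m$. The vector $L'_\omega$ is centered and independent of $(L_\omega,S,B)$, hence of $\Phi_\omega$. It follows that $\E\{H'_\omega\Phi_\omega\}=0$, so $\E\{\Phi_\omega\}$ does not depend on $\omega$. Compare it with its value at $\omega=\pi/2$, using that $H^{(2)}$ is independent of $(H^{(1)},B^{(1)})$. This gives
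\[
\E\big\{e^{\jj(s\cdot H^{(1)}+t\cdot B^{(1)})}\big\}=e^{-Q|s|^2/2}\;\E\big\{e^{\jj t\cdot B^{(1)}}\big\}
\qquad\text{for } s=C\tp t\cos\omega .
\]
These points fill the ball $|s|\le|t|$. Both sides are entire in $s$, and the case $t=0$ is trivial. So the identity holds for all $s$ and $t$.

By Gaussian regression, $H^{(1)}$ is a positive multiple of $U_{M+1}^{(1)}$ plus a Gaussian vector independent of $(U^{(1)}_{M+1},\Theta,Z)$. Cancelling the characteristic functions of this vector and of $Z^{(1)}$ shows that $X^{(1)}_{M+1}$ is independent of $U^{(1)}_{M+1}$. The same argument applies to every segment, and different segments are independent. Hence $X_{M+1}$ is independent of $U_{M+1}$. Since $X_{M+1}=g_{M+1}(U_{M+1},\Theta)$, it is then independent of the source and of all observations.

\end{document}
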